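# Spectrally Bounded Constant-Depth Networks Cannot Beat Message Passing in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on a fixed sensing matrix often outperform hand-designed decoders, yet Bayes approximate message passing (AMP) is conjectured to be optimal among efficient algorithms for Gaussian compressed sensing. The optimality of AMP among first-order methods does not cover such networks, because trained weights can depend on the matrix in any way. We prove the conjecture for networks of constant depth whose spectral norms have a bounded product.

For every i.i.d. prior of finite variance and every noise level, the asymptotic error of such a network is at least that of Bayes AMP with high probability, and this bound is sharp. The width is unlimited and the activations are arbitrary Lipschitz functions. The main tool is an approximation theorem: on noisy linear mixtures of independent bounded variables, these networks are close to polynomials whose degree depends on neither the width nor the dimension.

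## 1 Introduction

A basic question about deep learning for inverse problems is whether a trained decoder can reach an accuracy that classical algorithms cannot. Since Gregor and LeCun (2010), many works have unrolled an iterative algorithm into a network and trained its matrices for one measurement operator. The resulting decoders often need far fewer layers than the original algorithm needs iterations (Xin et al., 2016; Borgerding et al., 2017).

The standard test case is to recover a signal $x\in\mathbb R^n$ with i.i.d. entries from $y=Ax+\sigma\xi$, where $A$ is an $m\times n$ Gaussian matrix and $\xi$ is Gaussian noise. The benchmark is Bayes AMP (Donoho et al., 2009; Bayati and Montanari, 2011). Its limiting error $e_*$ can be much larger than that of the posterior mean, and it is conjectured that no efficient algorithm improves on it (Barbier et al., 2019; Celentano et al., 2020).

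However, the evidence for this conjecture says little about learned decoders. Celentano et al. (2020) prove it for algorithms that access $A$ through a constant number of matrix–vector products. A trained network has had unlimited access to $A$ before it sees $y$. Indeed, Karan et al. (2024) find that extra trainable parameters do improve on Bayes AMP in low dimensions. We show that, for constant depth and bounded spectral norms, no such improvement survives as the dimension grows.

As a running example, let $x$ be uniform on $\{\pm1\}^n$, with $m=n/4$ and $\sigma=0$. With high probability, a $150$-Lipschitz map recovers every such $x$ from $Ax$ exactly. So neither a lack of information nor a need for stability prevents recovery. Nevertheless, every network in our class has mean squared error at least $1/2-o(1)$, even if its width is exponential.

**Theorem 1.1** (Informal version of Theorem 4.2). *Suppose that $A$ is Gaussian, $m/n\to\delta\in(0,\infty)$, the prior has finite variance, and $\sigma\ge0$.*

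- ***(Lower bound)*** *Every constant-depth network with Lipschitz activations and a bounded product of spectral norms has error at least $e_*-o(1)$ with high probability. This holds for any width and any dependence of the weights on $A$.*
- ***(Upper bound)*** *For every $\varepsilon>0$, one such network of width $O(n)$ has error at most $e_*+\varepsilon$.*

The upper bound follows from known results. The lower bound is the subject of this paper.

### 1.1 Our contributions

**Polynomial approximation at any width.** Under a Gaussian input, every Lipschitz function is close to a low-degree polynomial. The law of $y$ can instead have exponentially many well-separated modes, and then Lipschitz maps need not be close to polynomials. We show that networks still are.

**Theorem 1.2** (Informal version of Theorem 2.3). *For a bounded prior, positive noise and any matrix $A$ of bounded norm, every network as above is close in $L^2$ to a polynomial in $y$ of constant degree.*

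**Lower bound for learned decoders.** We deduce that a single first-order method, with no trained weights, matches all these networks on every matrix of bounded norm (Theorem 3.2). It even matches an oracle that sees $x$ and picks the better of two networks. This gives Theorem 1.1 with high probability rather than only in expectation. As a result, the bound also covers networks that adapt a fixed number of thresholds, Onsager coefficients or normalization factors to their input (Corollary 4.3).

### 1.2 Related work

**Learned decoders.** Chen et al. (2018) and Liu et al. (2019) study convergence rates and good weights for unrolled soft thresholding. Karan et al. (2024) prove that training the scalar denoisers of unrolled AMP recovers Bayes AMP, with the matrices fixed to $A$ and $A^\top$. These results concern particular architectures and do not limit networks with free matrices and activations.

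**Optimality of AMP.** The closest lower bounds are those of Celentano et al. (2020) and Montanari and Wu (2022) for general first-order methods. For the linear model, these methods are special networks in our class: they have linear width, and their weights are built from $A$, $A^\top$ and the identity. Our proof uses the first of these results. Montanari and Wein (2022) prove that AMP is optimal among constant-degree polynomials for rank-one matrix estimation, and Li (2026) and Fu et al. (2026) extend this to growing degree. Those theorems concern a different model, so we prove the constant-degree comparison that we need as an auxiliary step.

**Polynomial approximation of networks.** Daniely et al. (2023) approximate random networks by polynomials. Ren et al. (2026) treat arbitrary spectrally bounded weights on the uniform hypercube, with analytic activations and polynomial width. They obtain polylogarithmic degree and deduce a lower bound for constant depth. We also derive a lower bound by replacing activations with polynomials, and in Appendix C we choose accuracies from the last stage backward, as they do. Our approximation theorem allows dependent inputs, nonsmooth activations and unlimited width. Unlike theirs, it gives no explicit degree.

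Its proof adapts the decomposition of Gaussian polynomials into nearly Gaussian pieces (De and Servedio, 2014; see also Nualart and Peccati, 2005; Kane, 2017; Herry et al., 2024). Here the pieces must be polynomials in the observation $y$, so it is not enough to decompose in the independent variables $(x,\xi)$.

### 1.3 Notation and conventions

Throughout, $y=Ax+\sigma\xi$ with $A\in\mathbb R^{m\times n}$. The entries of $x$ are i.i.d. from a law $\pi$ of finite nonzero variance, and $\xi\sim N(0,I_m)$ is independent of $x$. Probabilities and expectations are taken with $A$ fixed unless stated otherwise.

The loss of an estimate is $\ell(\hat x)=\|\hat x-x\|^2/n$, and $\ell(f)$ means $\ell(f(y))$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ for the spectral norm. For a random vector $Z$, put
$$\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q},\qquad \operatorname{sd}(Z)=\|Z-\mathbb EZ\|_{L^2},\qquad |Z|_n=\|Z\|_{L^2}/\sqrt n .$$
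A function on $\mathbb R^m$ is identified with its value at $y$.

### 1.4 Outline

Sections 2 and 3 state the approximation and simulation theorems and sketch their proofs. Section 4 gives the consequences for Gaussian matrices, and Section 5 concludes. Appendix A develops Wick polynomials, and Appendices B–D contain the complete proofs.

## 2 Polynomial approximation of constant-depth networks

### 2.1 Setup and main result

**Definition 2.1** (Networks). A network with $L$ layers is a map $f(y)=h_L\in\mathbb R^n$, where
$$h_0=y,\qquad h_l=\phi_l(W_lh_{l-1})\quad(1\le l\le L).$$
The matrices $W_l$ have arbitrary finite sizes. The coordinates of layer $l$ are partitioned into groups, and $\phi_l$ acts on each group $G$ by its own Lipschitz map $\mathbb R^G\to\mathbb R^G$. The class $\mathcal N(L,r,B)$ consists of the networks with at most $L$ layers, groups of size at most $r$, and
$$\prod_l\|W_l\|_{\rm op}\operatorname{Lip}(\phi_l)\le B.$$

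**Remark.** Biases of any size are absorbed into the activations, and identity activations provide skip connections. The case $r=1$ includes ReLU and soft thresholding. Larger $r$ allows max pooling and sorting in small groups. Some norm constraint is necessary, since unconstrained two-layer networks can approximate the posterior mean.

In Sections 2 and 3 we work under the following assumption. The conditions on $\pi$ and $\sigma$ are removed in Section 4.

**Assumption 2.2.** The prior is supported in $[-M,M]$, $\sigma>0$, $\|A\|_{\rm op}\le K$ and $m\le Kn$.

Constants may depend on $\pi,\sigma,K$, but never on $m$, $n$ or $A$.

**Theorem 2.3** (Polynomial approximation). *Under Assumption 2.2, for all $L,r$ and $\varepsilon>0$ there is a constant $D$ with the following property. For every $f\in\mathcal N(L,r,B)$ there is a polynomial map $p$ of degree at most $D$ such that*
$$\|f-p\|_{L^2}\le\varepsilon B\operatorname{sd}(y).$$

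The theorem follows from the corresponding statement for one activation.

**Lemma 2.4.** *Under Assumption 2.2, for all $D,r$ and $\varepsilon>0$ there is a constant $D'$ with the following property. For every polynomial map $P:\mathbb R^m\to\mathbb R^r$ of degree at most $D$ and every $1$-Lipschitz $\phi:\mathbb R^r\to\mathbb R^r$, there is a polynomial map $q:\mathbb R^m\to\mathbb R^r$ of degree at most $D'$ such that*
$$\|\phi(P)-q\|_{L^4}\le\varepsilon\operatorname{sd}(P).$$

### 2.2 Proof sketch

Lemma 2.4 bounds the squared error of a group by a small fraction of the variance of its input. The spectral norms bound the sum of these variances over a layer. This is why the width plays no role.

To prove the lemma, one might approximate $\phi$ itself by a polynomial under the law of $P$. This fails already when $P$ is the cube of a Gaussian, because polynomials are not dense in $L^2$ of that law. We instead write $P\approx F(Q^1,\dots,Q^k)$, where $F$ is a polynomial and the $Q^j$ are polynomials in $y$ with light tails. We can then approximate $\phi\circ F$ by a polynomial under the law of $(Q^1,\dots,Q^k)$.

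To find the $Q^j$, split the leading tensor of $P$ into a sum of tensor products and a remainder that is nearly orthogonal to every product. The products give polynomials of lower degree, which are handled by induction. A cumulant expansion shows that the remainder, with suitable lower-order corrections, has nearly Gaussian moments.

## 3 Simulation by first-order methods

### 3.1 Setup and main result

**Definition 3.1** (First-order method). A first-order method is a fixed finite program whose registers are vectors in $\mathbb R^m$ or $\mathbb R^n$. It starts with $y$ and outputs a register in $\mathbb R^n$. Each instruction does one of the following:

- draws a fresh standard Gaussian vector;
- multiplies a register by $A$ or $A^\top$;
- applies a fixed Lipschitz function coordinatewise to registers of equal length.

When $\|A\|_{\rm op}\le K$, every register is a Lipschitz function of the input and the Gaussian vectors. The Lipschitz constant depends only on $K$ and the program.

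**Theorem 3.2** (Simulation). *Under Assumption 2.2, for all $L,r,B$ and $\varepsilon>0$ there are a constant $n_0$ and a first-order method $\mathsf F$, independent of $m,n,A$, such that for $n\ge n_0$ and all $f_1,f_2\in\mathcal N(L,r,B)$,*
$$\mathbb E\,\ell(\mathsf F)\le\mathbb E\min\{\ell(f_1),\ell(f_2)\}+\varepsilon .$$

To describe the method, put $\gamma=2M$ and let $e^{-U}$ be the density of $\nu=\pi*N(0,\gamma^2)$.

> **Algorithm 1.** The parameters are integers $k,R$ and, for each $j\le k$, a step size $h_j$, an integer $N_j$ and a Lipschitz function $Q_j:\mathbb R^2\to\mathbb R$. Each use of $\omega,g,z$ is a fresh standard Gaussian vector.
>
> In each of $R$ independent runs, set $\hat y^0=y$ and do the following for $j=1,\dots,k$.
>
> 1. Set $\tilde y=\hat y^{j-1}+\gamma A\omega$.
> 2. Starting from $v=0$, repeat $N_j$ times:
> $$v\leftarrow v-h_j\big(U'(v)+\sigma^{-2}A^\top(Av-\tilde y)\big)+\sqrt{2h_j}\,g.$$
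> 3. Set $\hat x^j=Q_j(v,z)$ and $\hat y^j=\tilde y+A(\hat x^j-v)$.
>
> Output the average over the runs of $\sum_{j=1}^k(-1)^{j-1}\binom kj\hat x^j$.

### 3.2 Proof sketch

By Theorem 2.3 we may replace both networks by polynomials. The difference of their losses is close to a polynomial in $y$, in the manner of Stein's (1981) risk estimate. Lemma 2.4 then turns the choice between them into a single polynomial.

Adding $\gamma A\omega$ to $y$ smooths the prior and makes the posterior strongly log-concave. Related uses of auxiliary Gaussian variables appear in Bauerschmidt and Bodineau (2019) and Montanari and Wu (2024). Steps 2 and 3 therefore resample $(x,y)$ given $\tilde y$, up to a small error.

The alternating sum is the iterated bootstrap (Hall and Martin, 1988; Koltchinskii, 2021), or equivalently Landweber's (1951) iteration. It competes with any estimator that can be computed without bias, and with bounded variance, from $\tilde y$. Polynomials of constant degree have this property.

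## 4 The optimality theorem

Now let $A$ have i.i.d. $N(0,1/m)$ entries, independent of $(x,\xi)$, with $m/n\to\delta\in(0,\infty)$ and $\sigma\ge0$. For independent $X\sim\pi$ and $Z\sim N(0,1)$, define
$$\operatorname{mmse}_\pi(\tau^2)=\mathbb E\big(X-\mathbb E[X\mid X+\tau Z]\big)^2,$$
$$e_0=\operatorname{Var}X,\qquad e_{t+1}=\operatorname{mmse}_\pi(\sigma^2+e_t/\delta).$$
The function $\operatorname{mmse}_\pi$ is nondecreasing, continuous on $(0,\infty)$ and bounded by $e_0$. Hence $e_t$ decreases to a limit $e_*$, the error of Bayes AMP. By induction on $t$, for $e>0$,
$$e\le\operatorname{mmse}_\pi(\sigma^2+e/\delta)\quad\Longrightarrow\quad e\le e_*. \tag{1}$$

**Fact 4.1** (Celentano et al., 2020, Theorem 1, for the linear model). *Let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ be zero, or have i.i.d. uniform entries in $[0,1]$ independent of everything else. Consider the iteration*
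$$b^{s+1}=A^\top F_s(a^1,\dots,a^s;y,u)+\tilde F_s(b^1,\dots,b^s;v)\qquad(s\ge0),$$
$$a^s=A\,G_s(b^1,\dots,b^s;v)+\tilde G_s(a^1,\dots,a^{s-1};y,u)\qquad(s\ge1),$$
*with output $G_*(b^1,\dots,b^t;v)$. All functions are fixed, Lipschitz and applied coordinatewise. Then the loss converges in probability, jointly over all the randomness, to a constant that is at least $e_t$. For every $t$ and $\theta>0$, some such iteration with $u=v=0$ has limit at most $e_t+\theta$.*

**Theorem 4.2** (Optimality of Bayes AMP among networks). *Let $\pi$ have finite variance, and let $\sigma\ge0$ and $\varepsilon>0$.*

*(a) For all fixed $L,r,B$, with probability $1-o(1)$ over $A$, every $f\in\mathcal N(L,r,B)$ satisfies*
$$\mathbb P\big(\ell(f)\le e_*-\varepsilon\big)\le\varepsilon .$$

*(b) There are $L,r,B$ such that, with probability $1-o(1)$ over $A$, some $f\in\mathcal N(L,r,B)$ of width $O(n)$ satisfies $\mathbb E\,\ell(f)\le e_*+\varepsilon$.*

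Many architectures compute a few global scalars from their input and use them as thresholds or gains. The next corollary allows a fixed number of bounded scalars, chosen by any rule.

**Corollary 4.3** (Input-dependent scalars). *Fix $L,r,B,k$ and $\varepsilon>0$. With probability $1-o(1)$ over $A$, the following holds. If $(f_s)_{s\in[0,1]^k}$ is a family in $\mathcal N(L,r,B)$ with*
$$\|f_s(y)-f_{s'}(y)\|\le B\|s-s'\|\,(\sqrt n+\|y\|)\quad\text{for all }s,s',y,$$
*then $\mathbb P(\inf_s\ell(f_s)\le e_*-\varepsilon)\le\varepsilon$.*

**Corollary 4.4** (Separation from Lipschitz decoders). *Let $\pi$ be uniform on $\{\pm1\}$ and $n=4m$. Fix $L,r,B$, $\sigma\ge0$ and $\varepsilon>0$. With probability $1-o(1)$ over $A$:*

*(a) every $f\in\mathcal N(L,r,B)$ has $\mathbb E\,\ell(f)\ge1/2-\varepsilon$;*

*(b) some $150$-Lipschitz map $g:\mathbb R^m\to\mathbb R^n$ has $\mathbb E\,\ell(g)\le(75\sigma)^2$.*

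## 5 Conclusion

We have determined the best asymptotic error of spectrally bounded constant-depth networks in Gaussian compressed sensing. Training can reduce the number of layers needed to approach the error of Bayes AMP, but no choice of weights, width or activations goes below it.

The conjecture for all polynomial-time algorithms remains open. Our proof of Lemma 2.4 uses compactness, so it gives no explicit rate in $n$ and no explicit rate at which $L$ or $B$ may grow. A quantitative version of that lemma and an extension to nonlinear measurements are natural next steps.

## A Wick polynomials

Assumption 2.2 is in force in Appendices A–C. The letter $C$ denotes constants that may also depend on the degrees and moment orders involved.

Put $\zeta=(x,\xi)$ and $\bar A=[A\;\;\sigma I]$, so that $y=\bar A\zeta$ and $\|\bar A\|_{\rm op}\le K+\sigma$. Define
$$\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,\zeta\rangle}=\sum_i\Lambda_i(\theta_i),\qquad\mathcal E(\theta)=e^{\langle\theta,\zeta\rangle-\Lambda(\theta)}.$$
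For $k$-tensors $S$ on $\mathbb R^{n+m}$ and $T$ on $\mathbb R^m$, not necessarily symmetric, set
$$J(S)=\langle S,\nabla^k\mathcal E(0)\rangle,\qquad I(T)=J\big((\bar A^\top)^{\otimes k}T\big).$$
Thus $I(T)$ is a $k$-th derivative at $u=0$ of $\mathcal E(\bar A^\top u)=e^{\langle u,y\rangle-\Lambda(\bar A^\top u)}$. In particular, $I(T)$ is a polynomial in $y$, equal to $\langle T,y^{\otimes k}\rangle$ plus terms of lower degree.

For $k\ge2$, a *flattening* of a $k$-tensor is the matrix obtained by splitting its slots into two nonempty sets. Let $\operatorname{fl}(S)$ be the largest spectral norm of a flattening of $S$.

**Lemma A.1** (Moments). *For integers $k,q\ge1$ and every $k$-tensor $S$, we have $\mathbb EJ(S)^{2q}\le C\|S\|^{2q}$. If $k\ge2$, then also*
$$\Big|\mathbb EJ(S)^{2q}-(2q-1)!!\,\big(\mathbb EJ(S)^2\big)^q\Big|\le C\operatorname{fl}(S)\,\|S\|^{2q-1}.$$
*Both bounds hold with $I(T),T$ in place of $J(S),S$.*

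*Proof.* Applying $(\bar A^\top)^{\otimes k}$ increases $\|\cdot\|$ and $\operatorname{fl}$ by a factor of at most $(K+\sigma)^k$. So it suffices to treat $J$.

We first derive the diagram formula (Giraitis and Surgailis, 1986). Start from
$$\mathbb E\prod_{a=1}^{2q}\mathcal E(\theta^a)=\exp\Big(\Lambda\big(\textstyle\sum_a\theta^a\big)-\sum_a\Lambda(\theta^a)\Big),$$
and differentiate $k$ times in each $\theta^a$ at zero. The result is a sum over partitions $\Pi$ of the array $[2q]\times[k]$, with one factor per block. A block contained in one row contributes zero. Any other block contributes a joint cumulant of coordinates of $\zeta$, which vanishes unless these coordinates coincide. Hence
$$\mathbb EJ(S)^{2q}=\sum_\Pi\operatorname{val}(\Pi),\qquad\operatorname{val}(\Pi)=\sum_{(i_b)_{b\in\Pi}}\ \prod_{b\in\Pi}\Lambda_{i_b}^{(|b|)}(0)\prod_{a=1}^{2q}S_a(i),$$
where every block of $\Pi$ meets at least two rows. Here $S_a(i)$ is the entry of $S$ whose $j$-th index is $i_b$ for the block $b\ni(a,j)$.

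We regard $S_a$ as a function of the indices of the blocks that meet row $a$. Distinct arguments select distinct entries, so $\|S_a\|\le\|S\|$. The cumulants are bounded by $C$.

If every summation index is an argument of at least two of the arrays $F_a$, then
$$\sum_i\prod_a|F_a(i)|\le\prod_a\|F_a\|. \tag{2}$$
To see this, sum over one index at a time, using Hölder's inequality and $\|\cdot\|_{\ell^p}\le\|\cdot\|_{\ell^2}$ for $p\ge2$. Thus $|\operatorname{val}(\Pi)|\le C\|S\|^{2q}$, which proves the first bound.

Next consider the partitions in which each row shares blocks with exactly one other row. Each of them induces a perfect matching of the rows, and its value factors over the matched pairs. Together they contribute exactly $(2q-1)!!\,(\mathbb EJ(S)^2)^q$.

In any other partition, some row $a$ shares blocks with two different rows $a'$ and $a''$. Split the blocks that meet row $a$ into three sets:

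- $\Pi_1$, those that meet only rows $a$ and $a'$;
- $\Pi_2$, those that meet row $a'$ and some third row;
- $\Pi_3$, those that do not meet row $a'$.

Either $\Pi_2$ is nonempty, or both $\Pi_1$ and $\Pi_3$ are nonempty.

Fix the indices in $\Pi_2$, and view $S_a$ as a matrix with the $\Pi_1$ indices as rows and the $\Pi_3$ indices as columns. We claim that its spectral norm is at most $\operatorname{fl}(S)$. If $\Pi_2\ne\varnothing$, its entries lie in a slice of $S$ with one index fixed. That slice is a row of a flattening, so its Euclidean norm is at most $\operatorname{fl}(S)$. If $\Pi_2=\varnothing$, the matrix is a submatrix of a flattening. This proves the claim.

Now sum $S_aS_{a'}$ over the indices in $\Pi_1$, including their cumulant factors. By the claim, the resulting array $H$ has $\|H\|\le C\operatorname{fl}(S)\|S\|$. Each remaining index is an argument of at least two arrays among $H$ and the other $2q-2$ rows. By (2), $|\operatorname{val}(\Pi)|\le C\operatorname{fl}(S)\|S\|^{2q-1}$. ∎

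**Lemma A.2** (Norm equivalence). *Every scalar polynomial $P(y)$ of degree at most $D$ can be written as $\sum_{k=0}^DI(T_k)$, where $T_k$ is a $k$-tensor with $\|T_k\|\le C\|P\|_{L^2}$. Moreover, for $q\ge2$, polynomial maps of degree at most $D$ and any output dimension satisfy $\|P\|_{L^q}\le C\|P\|_{L^2}$.*

*Proof.* Let $T_D$ be the symmetric tensor of the degree-$D$ part of $P$. For fixed $x$, the degree-$D$ Hermite component of $\xi\mapsto P(Ax+\sigma\xi)$ has squared norm $D!\,\sigma^{2D}\|T_D\|^2$. Hence $\|T_D\|\le\sigma^{-D}\|P\|_{L^2}$.

The polynomial $P-I(T_D)$ has lower degree, and by Lemma A.1 its $L^2$ norm is at most $C\|P\|_{L^2}$. Induction gives the expansion, and Lemma A.1 gives the scalar moment bound. For maps, use $\|\sum_iP_i^2\|_{L^{q/2}}\le\sum_i\|P_i\|_{L^q}^2$. ∎

**Lemma A.3** (Estimating correlations). *For every polynomial map $p:\mathbb R^m\to\mathbb R^n$ of degree at most $D$, there is a scalar polynomial $w$ of degree at most $D$ such that*
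$$\|\langle x,p(y)\rangle-w(y)\|_{L^2}\le C\|p\|_{L^2}.$$

*Proof.* Expand $p_i=\sum_kI(T_{i,k})$ by Lemma A.2. For $i\le n$ we have
$$\partial_i\mathcal E(\theta)=x_i\,\mathcal E(\theta)-\Lambda_i'(\theta_i)\,\mathcal E(\theta).$$
Substitute $\theta=\bar A^\top u$, differentiate $k$ times at $u=0$, and contract with $T_{i,k}$. With $\mathbf e_i$ the $i$-th basis vector, this gives
$$J\big(\mathbf e_i\otimes(\bar A^\top)^{\otimes k}T_{i,k}\big)=x_i\,I(T_{i,k})-w_{i,k}(y),$$
where $w_{i,k}$ is a polynomial of degree at most $k$. Put $w=\sum_{i,k}w_{i,k}$. Then $\langle x,p\rangle-w=\sum_kJ(S_k)$, where
$$S_k=\sum_i\mathbf e_i\otimes(\bar A^\top)^{\otimes k}T_{i,k},\qquad\|S_k\|^2\le C\sum_i\|T_{i,k}\|^2\le C\|p\|_{L^2}^2 .$$
Apply Lemma A.1. ∎

## B Approximation proofs

### B.1 Decomposition into light-tailed polynomials

Fix a sequence of matrices $A_t$ satisfying Assumption 2.2, of arbitrary sizes, and let $y_t$ be the corresponding observations. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$.

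Let $\mathcal P_D$ be the space of sequences $P=(P_t(y_t))_t$ of scalar polynomials of degree at most $D$ with $\sup_t\|P_t\|_{L^2}<\infty$. Give it the seminorm $\|P\|_{\mathcal U}=\lim_{\mathcal U}\|P_t\|_{L^2}$. By Lemma A.2, all moments of such a sequence are bounded, and
$$P\in\mathcal P_a,\ Q\in\mathcal P_b\quad\Longrightarrow\quad PQ\in\mathcal P_{a+b},\quad\|PQ\|_{\mathcal U}\le C\|P\|_{\mathcal U}\|Q\|_{\mathcal U}. \tag{3}$$

Call $Q\in\bigcup_D\mathcal P_D$ *light* if there is $c<\infty$ such that $\lim_{\mathcal U}\mathbb EQ_t^{2q}\le(cq)^q$ for all integers $q\ge1$. Let $\mathcal L$ be the algebra of sequences $F(Q^1_t,\dots,Q^k_t)$, where the $Q^j$ are light and $F$ is a polynomial that does not depend on $t$.

**Lemma B.1.** *For every $D\ge1$, the space $\mathcal L\cap\mathcal P_D$ is dense in $\mathcal P_D$.*

*Proof.* By Lemma A.2, an element of $\mathcal P_1$ has the form $c_t+\langle u_t,\zeta-\mathbb E\zeta\rangle$ with $|c_t|$ and $\|u_t\|$ bounded. The coordinates of $\zeta$ are independent and uniformly subgaussian, so this sequence is light.

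Let $D\ge2$, and assume the lemma for smaller degrees. Let $\mathcal C$ be the closure of $\mathcal L\cap\mathcal P_D$ in $\mathcal P_D$. It is a linear space. By induction and (3), it contains $\mathcal P_{D-1}$ and all products $PQ$ with $P\in\mathcal P_a$, $Q\in\mathcal P_{D-a}$ and $0<a<D$. By Lemma A.2, it remains to show that $I(T)\in\mathcal C$ for every bounded sequence $T=(T_t)$ of $D$-tensors.

These sequences, modulo null sequences, form a Hilbert space $\mathcal H$ under $\lim_{\mathcal U}\langle T_t,T'_t\rangle$. This is the Hilbert space ultraproduct. A *product sequence* is one of the form $(V_t\otimes V'_t)$, where $V$ and $V'$ are bounded sequences of tensors occupying a fixed pair of complementary nonempty sets of slots. Let $\mathcal H_0$ be the closed span of the product sequences. Write $T=T^0+T^1$ with $T^0\in\mathcal H_0$ and $T^1\perp\mathcal H_0$, choosing bounded representatives.

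For a product sequence, $I(V\otimes V')$ and $I(V)I(V')$ have the same degree-$D$ part and are both bounded in $L^2$. Their difference lies in $\mathcal P_{D-1}$, so $I(V\otimes V')\in\mathcal C$. By Lemma A.1, $I$ is continuous from $\mathcal H$ to $\mathcal P_D$. Hence $I(T^0)\in\mathcal C$.

For each split of the slots, let $V_t,V_t'$ be the top singular vectors of the corresponding flattening of $T^1_t$. Since $T^1\perp V\otimes V'$, the norm of this flattening tends to zero along $\mathcal U$. There are finitely many splits, so $\lim_{\mathcal U}\operatorname{fl}(T^1_t)=0$. Lemma A.1 now gives
$$\lim_{\mathcal U}\mathbb EI(T^1_t)^{2q}=(2q-1)!!\,\|I(T^1)\|_{\mathcal U}^{2q}.$$
Thus $I(T^1)$ is light, and $I(T)\in\mathcal C$. ∎

### B.2 Approximating one activation

*Proof of Lemma 2.4.* The case $\operatorname{sd}(P)=0$ is trivial. Otherwise, translating and rescaling both $P$ and $\phi$, we may assume that $\mathbb EP=0$, $\operatorname{sd}(P)=1$ and $\phi(0)=0$.

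Suppose the lemma fails. Then for each $t$ there is a normalized triple $(A_t,P_t,\phi_t)$ such that every polynomial map of degree at most $t$ has $L^4$ distance more than $\varepsilon$ from $\phi_t(P_t)$.

Apply Lemma B.1 to each coordinate of $(P_t)$. This gives light sequences $Q=(Q^1,\dots,Q^k)$ and a fixed polynomial map $F:\mathbb R^k\to\mathbb R^r$ such that $F(Q_t)$ has degree at most $D$ and
$$\lim_{\mathcal U}\|P_t-F(Q_t)\|_{L^4}\le\varepsilon/3 .$$
Here Lemma A.2 converts the $L^2$ approximation into an $L^4$ approximation.

The maps $\phi_t$ converge along $\mathcal U$, uniformly on compact sets, to a $1$-Lipschitz map $\phi$. Also $\|\phi_t(z)-\phi(z)\|\le2\|z\|$, and $F(Q_t)$ has bounded moments of all orders. Therefore
$$\lim_{\mathcal U}\|\phi_t(F(Q_t))-\phi(F(Q_t))\|_{L^4}=0 .$$

The laws of $Q_t$ are tight, so they converge weakly along $\mathcal U$ to a law $\mu$ on $\mathbb R^k$. Since all moments are bounded, expectations of continuous functions of polynomial growth converge too. The marginals of $\mu$ are thus subgaussian, and $\int e^{\|z\|}\,d\mu<\infty$.

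It follows that polynomials are dense in $L^4(\mu)$. Indeed, if $g\in L^{4/3}(\mu)$ annihilates them, then the Fourier transform of $g\,d\mu$ is real analytic with all derivatives zero at the origin, so $g=0$. Choose a polynomial map $G$ with $\|\phi\circ F-G\|_{L^4(\mu)}\le\varepsilon/3$. Combining the three estimates gives
$$\lim_{\mathcal U}\|\phi_t(P_t)-G(Q_t)\|_{L^4}\le2\varepsilon/3 .$$
So the error is below $\varepsilon$ for infinitely many $t$, while the degree of $G(Q_t)$ in $y_t$ is bounded. This is a contradiction. ∎

### B.3 Proof of the approximation theorem

*Proof of Theorem 2.3.* We may assume that $\varepsilon\le1$ and that $f$ is not constant. Let $c_l=\prod_{j\le l}\|W_j\|_{\rm op}\operatorname{Lip}(\phi_j)$. Replace $W_l$ by $W_l/\|W_l\|_{\rm op}$, and $\phi_l(z)$ by $\phi_l(c_{l-1}\|W_l\|_{\rm op}z)/c_l$. This divides $f$ by $c_L\le B$. So we may assume that $B=1$ and that every $W_l$ and $\phi_l$ is $1$-Lipschitz. Then $\operatorname{sd}(h_l)\le\operatorname{sd}(y)$ for all $l$.

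Put $\eta=\varepsilon/(2L)$ and $p_0=y$. We construct polynomial maps $p_l$ of constant degree with
$$\|h_l-p_l\|_{L^2}\le2l\eta\operatorname{sd}(y).$$
Given $p_{l-1}$, let $P=W_lp_{l-1}$. Then
$$\operatorname{sd}(P)\le\operatorname{sd}(h_{l-1})+\|h_{l-1}-p_{l-1}\|_{L^2}\le2\operatorname{sd}(y).$$
Apply Lemma 2.4 with accuracy $\eta$ to each group $G$, and let $p_l$ collect the resulting polynomials. Its degree is bounded independently of the number of groups, and
$$\|\phi_l(P)-p_l\|_{L^2}^2\le\eta^2\sum_G\operatorname{sd}(P_G)^2=\eta^2\operatorname{sd}(P)^2\le4\eta^2\operatorname{sd}(y)^2 .$$
Since $\|h_l-\phi_l(P)\|_{L^2}\le\|h_{l-1}-p_{l-1}\|_{L^2}$, this completes the induction. ∎

## C Simulation proofs

### C.1 Choosing between two networks

**Lemma C.1.** *For all $L,r,B$ and $\eta\in(0,1)$ there are constants $D,n_0$ with the following property. If $n\ge n_0$ and $f_1,f_2\in\mathcal N(L,r,B)$ take values in $[-M,M]^n$, then some polynomial map $p$ of degree at most $D$ satisfies*
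$$|p-x|_n\le\big(\mathbb E\min\{\ell(f_1),\ell(f_2)\}\big)^{1/2}+5\eta .$$

*Proof.* We have $\operatorname{sd}(y)\le C\sqrt n$. So Theorem 2.3 gives polynomial maps $p_1,p_2$ of constant degree with $|f_j-p_j|_n\le\eta$. Then $|p_j|_n\le M+1$, and
$$\big(\mathbb E\min_j\ell(p_j)\big)^{1/2}\le\big(\mathbb E\min_j\ell(f_j)\big)^{1/2}+2\eta .$$
Put
$$\Delta=\ell(p_1)-\ell(p_2)=\frac{\|p_1\|^2-\|p_2\|^2-2\langle x,p_1-p_2\rangle}{n}.$$
By Lemmas A.2 and A.3, there is a polynomial $w(y)$ of constant degree with $\|\Delta-w\|_{L^2}\le C/\sqrt n$ and $\|w\|_{L^2}\le C$.

Let $\chi(s)=\min\{1,s_+/\eta^2\}$, which satisfies $\chi(s)s\ge s_+-\eta^2$. Set $g=p_1+\chi(w)(p_2-p_1)$. By convexity of the loss,
$$\ell(g)\le\ell(p_1)-\chi(w)\Delta\le\ell(p_1)-\Delta_++\eta^2+2|\Delta-w| .$$
Since $\ell(p_1)-\Delta_+=\min_j\ell(p_j)$, for large $n$ we get
$$|g-x|_n\le\big(\mathbb E\min_j\ell(p_j)\big)^{1/2}+2\eta .$$

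Lemma A.2 gives $\|p_2-p_1\|_{L^4}\le C_1\sqrt n$ for a constant $C_1$. Lemma 2.4, applied to $w$ and $\eta^2\chi$, gives a polynomial $q$ of constant degree with $\|\chi(w)-q\|_{L^4}\le\eta/C_1$. By Cauchy–Schwarz, $p=p_1+q\,(p_2-p_1)$ satisfies $|p-g|_n\le\eta$. ∎

### C.2 The exact resampling chain

Let $\tilde y=y+\gamma A\omega$, where $\omega\sim N(0,I_n)$ is independent of $(x,\xi)$. Consider square-integrable $\mathbb R^n$-valued functions of $\tilde y$ and of $y$, with norm $|\cdot|_n$. Define
$$\mathcal Kq=\mathbb E[q(\tilde y)\mid y],\qquad\mathcal K^*g=\mathbb E[g(y)\mid\tilde y],\qquad\mathcal M=\mathcal K\mathcal K^*.$$
The first two operators are adjoint contractions, so $\mathcal M$ is self-adjoint with spectrum in $[0,1]$. Put $\kappa=(1+\gamma^2K^2/\sigma^2)^{1/2}$.

**Lemma C.2.** *Every polynomial map $p$ of degree at most $D$ equals $\mathcal Kq$ for some $q$ with $|q|_n\le\kappa^D|p|_n$.*

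*Proof.* Add an independent $N(0,\gamma^2(K^2I-AA^\top))$ vector to $\tilde y$, and call the result $\bar y$. Then $\bar y-y\sim N(0,\gamma^2K^2I)$ is independent of $(x,y)$.

Let $\mathsf H_s=\exp(\frac s2\sum_i\partial_i^2)$ be the heat operator, which is defined on polynomials for all real $s$. Put $\bar p=\mathsf H_{-\gamma^2K^2}\,p$, so that $\mathbb E[\bar p(\bar y)\mid y]=p(y)$. With $p_0=\mathsf H_{\sigma^2}p=\mathsf H_{\kappa^2\sigma^2}\bar p$, the Hermite expansion gives
$$\mathbb E\big[\|p(y)\|^2\mid x\big]=\sum_{j\le D}\frac{\sigma^{2j}}{j!}\|\nabla^jp_0(Ax)\|^2,$$
$$\mathbb E\big[\|\bar p(\bar y)\|^2\mid x\big]=\sum_{j\le D}\frac{(\kappa\sigma)^{2j}}{j!}\|\nabla^jp_0(Ax)\|^2 .$$
Hence $|\bar p(\bar y)|_n\le\kappa^D|p|_n$. Take $q=\mathbb E[\bar p(\bar y)\mid\tilde y]$. ∎

Define a Markov chain starting from $y^0=y$. Given $y^{j-1}$, add a fresh copy of $\gamma A\omega$. Then draw $(x^j,y^j)$ from the conditional law of $(x,y)$ given that $\tilde y$ equals the resulting vector. Each pair $(x^j,y^j)$ has the law of $(x,y)$. Put
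$$\Sigma_k=\sum_{j=1}^k(-1)^{j-1}\binom kjx^j,\qquad g_k(y)=\mathbb E[\Sigma_k\mid y].$$

**Lemma C.3.** *For every polynomial map $p$ of degree at most $D$,*
$$|g_k-x|_n\le|p-x|_n+\frac{\kappa^DM}{\sqrt{2k}} .$$

*Proof.* We may take $p$ to be the orthogonal projection of $x$ onto the polynomial maps of degree at most $D$. Then $|p|_n\le M$.

Let $g^*=\mathbb E[x\mid y]$. Since $x\to y\to\tilde y$ is a Markov chain, $\mathbb E[x\mid\tilde y]=\mathcal K^*g^*$. Therefore $\mathbb E[x^j\mid y]=\mathcal M^jg^*$, and
$$g^*-g_k=(1-\mathcal M)^kg^*.$$
By the spectral theorem,
$$\|(1-\mathcal M)^k\mathcal K\|_{\rm op}^2\le\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2k}\le\frac1{2k}.$$
Write $g^*=(g^*-p)+\mathcal Kq$ with $q$ from Lemma C.2. Then
$$|g^*-g_k|_n\le|g^*-p|_n+\frac{\kappa^DM}{\sqrt{2k}} .$$
The lemma follows because $|g-x|_n^2=|g^*-x|_n^2+|g^*-g|_n^2$ for every function $g$ of $y$. ∎

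### C.3 Implementing one step

**Lemma C.4.** *For every $\eta>0$ there are $h,N$ and a Lipschitz function $\hat Q$, independent of $m,n,A$, with the following property. Run steps 1–3 of Algorithm 1 with these parameters on an input distributed as $y$. The output $(\hat x,\hat y)$ can be coupled with an exact step $(x',y')$ of the chain from the same input so that*
$$|\hat x-x'|_n+|\hat y-y'|_n\le\eta .$$

*Proof.* In the joint model put $v=x+\gamma\omega$. Then $\tilde y=Av+\sigma\xi$ and $y=\tilde y+A(x-v)$. Given $\tilde y$, the vector $v$ has density proportional to $e^{-\Psi}$, where
$$\Psi(v)=\sum_iU(v_i)+\frac{\|\tilde y-Av\|^2}{2\sigma^2}.$$
Given $(v,\tilde y)$, the $x_i$ are independent, and $x_i$ has the law of $X$ given $X+\gamma Z=v_i$. Using conditional quantiles, we can sample from this law as $Q(v_i,z_i)$, where $Q$ is a bounded Borel function and $z_i\sim N(0,1)$.

Direct differentiation gives
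$$U''(s)=\gamma^{-2}-\gamma^{-4}\operatorname{Var}(X\mid X+\gamma Z=s)\in\big[\tfrac34\gamma^{-2},\gamma^{-2}\big].$$
So $U'$ is Lipschitz, and $\alpha I\preceq\nabla^2\Psi\preceq\beta I$ with $\alpha=\frac34\gamma^{-2}$ and $\beta=\gamma^{-2}+K^2/\sigma^2$.

We use the standard synchronous coupling for Langevin dynamics (see Dalalyan and Karagulyan, 2019). Given $\tilde y$, let
$$dV_s=-\nabla\Psi(V_s)\,ds+\sqrt2\,d\mathsf B_s,$$
with $V_0$ drawn from the density proportional to $e^{-\Psi}$, independently of the Brownian motion $\mathsf B$. This process is stationary. Let $v_t$ be the iterates of step 2, driven by the increments of $\mathsf B$, with $h\le1/\beta$.

Integration by parts gives $\mathbb E\|\nabla\Psi(V_s)\|^2\le\beta n$. Hence, for $0\le u\le h$,
$$|V_{s+u}-V_s|_n\le h\sqrt\beta+\sqrt{2h}\le3\sqrt h .$$
The map $v\mapsto v-h\nabla\Psi(v)$ is $(1-\alpha h)$-Lipschitz, so
$$|V_{(t+1)h}-v_{t+1}|_n\le(1-\alpha h)\,|V_{th}-v_t|_n+3\beta h^{3/2}.$$
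Iterating, we obtain
$$d:=|V_{Nh}-v_N|_n\le(1-\alpha h)^N(M+\gamma)+3(\beta/\alpha)\sqrt h .$$

Set $x'=Q(V_{Nh},z)$ and $y'=\tilde y+A(x'-V_{Nh})$. This is an exact step of the chain. Unconditionally, each coordinate of $V_{Nh}$ has law $\nu$. Therefore
$$|\hat x-x'|_n\le\|\hat Q-Q\|_{L^2(\nu\otimes N(0,1))}+\operatorname{Lip}(\hat Q)\,d,\qquad|\hat y-y'|_n\le K\big(|\hat x-x'|_n+d\big).$$
Lipschitz functions are dense in $L^2(\nu\otimes N(0,1))$. Choose $\hat Q$ first, then $h$, and then $N$. ∎

### C.4 Proof of the simulation theorem

*Proof of Theorem 3.2.* Clip the outputs of $f_1$ and $f_2$ to $[-M,M]$. This adds one layer and does not increase either loss. Now $\rho:=(\mathbb E\min_j\ell(f_j))^{1/2}\le2M$.

Fix $\eta\in(0,1)$. By Lemmas C.1 and C.3, there are constants $k,n_0$ such that $|g_k-x|_n\le\rho+6\eta$ for $n\ge n_0$.

Let $\bar\Sigma$ be the average of $R$ copies of $\Sigma_k$ that are independent given $y$. Since $|\Sigma_k|_n\le2^kM$, we have $|\bar\Sigma-g_k|_n\le2^kM/\sqrt R$. Choose $R$ so that this is at most $\eta$.

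It remains to compare one run of Algorithm 1 with the exact chain. In stage $j$, use the parameters of Lemma C.4 for an accuracy $\eta_j$. For fixed Gaussian vectors, this stage is Lipschitz in its input, with a constant $\lambda_j\ge1$ determined by those parameters. Generate the exact step from $y^{j-1}$ by the coupling of Lemma C.4, using fresh randomness. Run stage $j$ on $\hat y^{j-1}$ with the same Gaussian vectors. The errors $d_j=|\hat x^j-x^j|_n+|\hat y^j-y^j|_n$ then satisfy
$$d_j\le\lambda_jd_{j-1}+\eta_j,\qquad d_0=0 .$$
Choose $\eta_k,\eta_{k-1},\dots,\eta_1$, in this order, so that
$$\eta_j\,\lambda_{j+1}\cdots\lambda_k\le\frac{\eta}{k2^k}.$$
Then $d_j\le2^{-k}\eta$ for all $j$, so the output $\mathsf F$ satisfies $|\mathsf F-\bar\Sigma|_n\le\eta$.

Altogether, $\mathbb E\,\ell(\mathsf F)\le(\rho+8\eta)^2$. Since $\rho\le2M$, this is at most $\rho^2+\varepsilon$ for a small enough constant $\eta$. ∎

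## D Proofs for Gaussian matrices

Put $K=2+\delta+\delta^{-1/2}$. Since $\|A\|_{\rm op}\to1+\delta^{-1/2}$ in probability, we may restrict to the event that $\|A\|_{\rm op}\le K$ and $m\le Kn$.

### D.1 Consequences of Fact 4.1

**Lemma D.1.** *For every $\theta>0$ there are constants $L,r,B$ and $c\in[e_*,e_*+\theta]$, and networks $f_A\in\mathcal N(L,r,B)$ of width $O(n)$, such that $\mathbb E|\ell(f_A)-c|\to0$ in probability over $A$.*

*Proof.* Take an iteration from Fact 4.1 with $u=v=0$ and limiting loss $c\in[e_*,e_*+\theta]$. Each of its operations can be performed by one layer that also copies all earlier vectors. For a coordinatewise function, each group holds the $i$-th entries of the arguments and one slot for the result. This gives $f_A$.

On our event, $\ell(f_A)\le C(1+\|x\|^2/n+\|\xi\|^2/n)$. The right side is uniformly integrable, so the convergence in Fact 4.1 holds in $L^1$ on this event. Markov's inequality over $A$ finishes the proof. ∎

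**Lemma D.2.** *For every first-order method $\mathsf F$ and $\theta>0$, we have $\mathbb E\,\ell(\mathsf F)\ge e_*-\theta$ with probability $1-o(1)$ over $A$.*

*Proof.* A finite tuple of independent Gaussians can be written as a Borel function of one uniform variable. We may therefore generate all Gaussian vectors of $\mathsf F$ coordinatewise from the vectors $u,v$ of Fact 4.1. Approximate these Borel functions in $L^2$ by Lipschitz functions. The output is Lipschitz in the Gaussian vectors, so it changes by an arbitrarily small amount in $|\cdot|_n$, uniformly on our event.

Every register is now a Lipschitz coordinatewise function of $(y,u)$ and earlier products with $A$, or of $v$ and earlier products with $A^\top$. Insert zero products so that the two kinds alternate. The program then has the form in Fact 4.1, and its loss converges in probability to a constant at least $e_*$. Since the loss is nonnegative, the bound on its expectation given $A$ follows. ∎

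### D.2 Proof of the main theorem

*Proof of Theorem 4.2.* Part (b) follows from Lemma D.1. For part (a), there is nothing to prove if $e_*=0$. Otherwise we may decrease $\varepsilon$ and assume that $\varepsilon<e_*$.

*Bounded prior and positive noise.* Put $\theta=\varepsilon^2/4$, and take $f_A$ and $c$ from Lemma D.1. Enlarge $L,r,B$ so that the class contains $f_A$. By Theorem 3.2 and Lemmas D.1 and D.2, with probability $1-o(1)$ over $A$, every $f$ in the class satisfies
$$
\begin{aligned}
e_*-2\theta&\le\mathbb E\min\{\ell(f),\ell(f_A)\}\\
&\le\mathbb E\min\{\ell(f),c\}+\theta\\
&\le c-\varepsilon\,\mathbb P\big(\ell(f)\le e_*-\varepsilon\big)+\theta .
\end{aligned}
$$
Since $c\le e_*+\theta$, the probability is at most $4\theta/\varepsilon=\varepsilon$.

*General prior and noise.* Let $\tau^2=\sigma^2+e_*/\delta>0$. By continuity, $\operatorname{mmse}_\pi(\tau^2)=e_*$. Let $\pi_M$ be the law of $X_M=X\mathbf 1\{|X|\le M\}$.

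By dominated convergence, the posterior mean function for $\pi_M$ at noise level $\tau$ converges pointwise to that for $\pi$. Almost surely, $X_M=X$ for all large $M$. Fatou's lemma therefore gives
$$\liminf_{M\to\infty}\operatorname{mmse}_{\pi_M}(\tau^2)\ge e_* .$$

Take $0<\theta<\varepsilon/4$ and set $\sigma'^2=\sigma^2+\theta/\delta$, so that $\sigma'^2+(e_*-\theta)/\delta=\tau^2$. Let $e_*'$ be the AMP error for the model $(\pi_M,\sigma')$. By (1), $e_*'\ge e_*-\theta$ for all large $M$.

Let $x'$ be the coordinatewise truncation of $x$, and put $y'=Ax'+\sigma'\xi$. Every $f\in\mathcal N(L,r,B)$ is $B$-Lipschitz, so
$$\|f(y')-x'\|\le\|f(y)-x\|+(1+BK)\|x-x'\|+B(\sigma'-\sigma)\|\xi\| .$$
After division by $\sqrt n$, the sum of the last two terms converges in probability to
$$(1+BK)\big(\mathbb EX^2\mathbf 1\{|X|>M\}\big)^{1/2}+B(\sigma'-\sigma)\sqrt\delta .$$
We make this limit as small as needed by choosing $\theta$ small and then $M$ large. Then, outside an event of probability $o(1)$ that does not depend on $f$ or $A$,
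$$\ell(f)\le e_*-\varepsilon\quad\Longrightarrow\quad\frac{\|f(y')-x'\|^2}{n}\le e_*-\frac\varepsilon2\le e_*'-\frac\varepsilon4 .$$
By the first case, with probability $1-o(1)$ over $A$, the event on the right has probability at most $\varepsilon/4$ for every $f$. This proves (a). ∎

### D.3 Proofs of the corollaries

*Proof of Corollary 4.3.* We may assume that $\varepsilon<e_*$. With probability $1-o(1)$ we have $\|y\|\le C\sqrt n$. Choose a sufficiently fine grid $\Gamma\subset[0,1]^k$, independent of $n$. On this event, $\inf_s\ell(f_s)\le e_*-\varepsilon$ implies $\ell(f_s)\le e_*-\varepsilon/2$ for some $s\in\Gamma$. Apply Theorem 4.2(a) with $\varepsilon/(2|\Gamma|)$ in place of $\varepsilon$, and take a union bound over $\Gamma$. ∎

*Proof of Corollary 4.4.* (a) Put $s=\tau^{-2}$. Since $\tanh$ is odd and $1$-Lipschitz,
$$\operatorname{mmse}_\pi(\tau^2)=1-\mathbb E\tanh(s+\sqrt s\,Z)\ge1-s .$$
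With $e=1/2$ and $\delta=1/4$ we have $\sigma^2+e/\delta\ge2$, so (1) gives $e_*\ge1/2$. Now apply Theorem 4.2(a) with a smaller value of $\varepsilon$.

(b) For a fixed $d\ne0$, the ratio $\|Ad\|^2/\|d\|^2$ has law $\chi^2_m/m$. The Chernoff bound gives
$$\mathbb P_A\big(\|Ad\|\le\|d\|/150\big)\le(\sqrt{\mathrm e}/150)^m .$$
There are fewer than $3^n=81^m$ nonzero differences of sign vectors, and $81\sqrt{\mathrm e}/150<0.9$. So with probability at least $1-0.9^m$, the map $Ax\mapsto x$ is well defined and $150$-Lipschitz on $A\{\pm1\}^n$. By Kirszbraun's theorem it extends to a $150$-Lipschitz map $g$ on $\mathbb R^m$. Finally,
$$\mathbb E\,\ell(g)\le150^2\sigma^2\,\frac mn=(75\sigma)^2 .\qquad∎$$
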